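# Counting the Bits: The Optimal Exponent of the Memory–Error Trade-off for High-Dimensional Multi-Epoch Private SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated noise lowers the error of differentially private training, but it must be remembered in secret. We determine how much each bit of this memory is worth. Consider $n=kb$ steps, with up to $k$ participations at least $b$ steps apart and no amplification by sampling. We allow any streaming mechanism, possibly nonlinear and data-dependent, that keeps $S$ secret bits per model parameter. We assume $(\varepsilon,\delta)$-privacy with $\varepsilon\le1$, $\delta\lesssim(\varepsilon/n)^2$, and dimension $d\gtrsim b\log(1/\delta)$. We measure the root mean squared error of the gradient prefix sums, in the worst case over unbounded real streams and in units of the Gaussian noise multiplier. We prove that every such mechanism has error
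$$\Omega\big(k+\sqrt k\log n+\sqrt{kn}\,2^{-2S/3}(S+1)^{-3/2}\big).$$
For every fixed $\gamma>0$, we construct a noise generator with error $O_\gamma(k+\sqrt k\log n+\sqrt{kn}\,2^{-(2/3-\gamma)S})$. The exponent $2/3$ is therefore optimal. To reach the optimal order of multi-epoch error, $(3/4-o(1))\log_2b$ bits per parameter are necessary, and $(3/4+\gamma)\log_2b$ suffice.

## 1 Introduction

Differentially private (DP) training adds noise to every gradient update. Independent noise accumulates in the model. The *matrix factorization mechanism* instead correlates the noise over time, so that later updates cancel part of what earlier updates added (Kairouz et al., 2021; Denisov et al., 2022; Choquette-Choo et al., 2023).

Kalinin, McKenna, Upadhyay and Lampert (2025) determined how far this can go in multi-epoch training. Over $k$ epochs and $n$ steps, the best factorization has error $\Theta(k+\sqrt k\log n)$, compared with $\Theta(\sqrt{kn})$ for independent noise. Their Banded Inverse Square Root (BISR) attains this rate with a buffer of $O(b\log b)$ model-sized vectors, where $b=n/k$. They also show that exact, continuous evaluation of BISR needs its whole buffer. This leaves two ways to save memory: shorten the band, or compute approximately.

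Existing low-memory methods reduce the number of stored real vectors (Dvijotham et al., 2024; McMahan et al., 2024; Kalinin et al., 2026a,b). An approximate method has many more options. It can round its buffer, compress coordinates jointly, use non-Gaussian noise, or store a sketch of the gradients. Counting real vectors cannot compare these options, but counting bits can. We therefore ask: *what is the smallest multi-epoch error of any private mechanism that keeps $S$ secret bits per parameter?*

We answer this up to a factor $2^{o(S)}$, for high-dimensional models, polynomially small $\delta$, and worst-case real gradient streams without amplification. The precise regime is (2) below. Asymptotically, **each bit per parameter divides the error by $2^{2/3}$**, until the error reaches the order achieved by BISR.

The exponent comes from two costs. Suppose that a mechanism reduces the variance of the accumulated noise by a factor $G$. It needs about $\frac14\log_2G$ bits per parameter to make future noise cancel past noise. It needs about $\frac12\log_2G$ bits of precision, because rounding errors also accumulate. The main difficulty is to prove that these costs add, however the state is encoded.

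Our main contributions, all in regime (2), are:

1. We prove a **lower bound for all mechanisms and all memory budgets**. It assumes no linearity, Gaussianity, unbiasedness or time invariance.
2. We introduce the **Lattice Autoregressive Cascade (LAC)**, a finite-state noise generator that matches the exponent of the lower bound.
3. We locate the **memory threshold for optimal multi-epoch error** at $\frac34\log_2b$ bits per parameter, to leading order.

## 2 Background

### 2.1 Multi-Epoch Private SGD

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, where $x_t$ is the sum of the clipped gradients at step $t$. With weight decay $\alpha$ and momentum $\beta$, where $0\le\beta<\alpha\le1$, the iterates are the rows of $A_{\alpha,\beta}X$. Here $A_{\alpha,\beta}$ is the lower triangular Toeplitz matrix with generating function $1/((1-\alpha x)(1-\beta x))$ (Kalinin & Lampert, 2024). Unless stated otherwise, the workload is the prefix-sum matrix $A=A_{1,0}$.

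We take $n=kb$ and use *$b$-min-separation*. Two streams are neighbors, written $X\sim X'$, if the nonzero rows of $X-X'$ have norm at most $1$ and lie at least $b$ steps apart.

**Definition 1 (Mechanism with $S$ Bits per Parameter).** A mechanism $\mathcal M$ has a secret state $s_t$ that takes at most $2^{Sd}$ values, with $s_0$ fixed. At step $t$, it applies an arbitrary measurable map to $x_t$, $s_{t-1}$, the earlier public messages $Y_{<t}$, and fresh randomness. This produces $s_t$ and a public message $Y_t$. Row $t$ of the estimate $\widehat\Theta$ is a function of $Y_{\le t}$. The error is
$$\mathcal E(\mathcal M)^2=\sup_{X\in\mathbb R^{n\times d}}\frac1{nd}\,\mathbb E\|\widehat\Theta-AX\|_F^2. \tag{1}$$

Only secret information carried between steps is charged. Computation within a step is free. So are the model and the momentum buffer, which are functions of the public messages. As in the usual analysis of matrix factorization, (1) places no bound on the batch sums $x_t$.

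### 2.2 Privacy Guarantees

The mechanism is $(\varepsilon,\delta)$-DP if its transcript $Y$ satisfies $\Pr_X[Y\in E]\le e^\varepsilon\Pr_{X'}[Y\in E]+\delta$ for all events $E$ and all $X\sim X'$. Throughout the paper we assume
$$0<\varepsilon\le1,\qquad 0<\delta\le\Big(\frac{\varepsilon}{C_0n}\Big)^2,\qquad d\ge C_0\,b\ln(1/\delta), \tag{2}$$
where $C_0\ge3$ is a sufficiently large absolute constant. We write $\sigma=\sqrt{\ln(1/\delta)}/\varepsilon$. Let $\mathcal E^*(S)$ be the infimum of (1) over all $(\varepsilon,\delta)$-DP mechanisms with $S$ bits per parameter.

We use the Gaussian mechanism (Dwork & Roth, 2014, Theorem A.1) and its adaptive extension (Denisov et al., 2022, Theorem 2.1; Choquette-Choo et al., 2023) in the following form.

**Theorem 1 (Gaussian Matrix Mechanism).** *Let $A=BC$, and suppose that $\|C(X-X')\|_F\le\Delta$ for all $X\sim X'$. Let $Z$ have independent $\mathcal N(0,4\sigma^2\Delta^2)$ entries. Then $AX+BZ$ is $(\varepsilon,\delta/2)$-DP, also when the rows of $X$ are chosen adaptively.*

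**Memory-efficient factorizations.** Tree mechanisms (Dwork et al., 2010; Chan et al., 2011) and buffered linear Toeplitz mechanisms (Dvijotham et al., 2024) reach the optimal order of single-epoch error with polylogarithmically many real vectors. One stored vector gives multi-epoch error $O(k+\sqrt k\,n^{1/4})$ (Kalinin et al., 2026a), and fractional roots interpolate between this method and BISR (Kalinin et al., 2026b). The last two works also regenerate noise from a pseudorandom seed. The resulting guarantee is computational, whereas we study the statistical definition above.

**Lower bounds.** Andersson & Yehudayoff (2025) characterize the buffer size needed to apply a given Toeplitz matrix exactly by a continuous algorithm. Dinur et al. (2023) and Epasto et al. (2026) prove space lower bounds for other private tasks. Without a memory constraint, single-participation lower bounds for general mechanisms appear in Henzinger et al. (2023), Bairaktari et al. (2026), and Harrison & Leeman (2026).

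## 3 The Lattice Autoregressive Cascade

We first state the lower bound (Theorem 2). We then define LAC (Definition 2) and bound its memory and error (Theorem 3). Full proofs are in the appendix. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Theorem 2 (General Memory–Error Lower Bound).** *Assume (2). For every $S\ge0$,*
$$\mathcal E^*(S)\ \ge\ c\,\sigma\left(k+\sqrt k\log n+\frac{\sqrt{kn}\;2^{-2S/3}}{(S+1)^{3/2}}\right).$$

*Proof sketch.* The first two terms follow from a standard correlation argument. For the third, we feed the mechanism a Gaussian stream with a coarse component $U$ and a fine component $N$. The variance of $N$ is chosen so that an accurate mechanism must track its running sum. Let $G$ be the ratio of the two variances, and let $T$ consist of the transcript and the final state. The state entropy splits as
$$H(s_t\mid T)=I(s_t;U\mid T)+H(s_t\mid U,T).$$
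Given $T$, the state separates the past of $U$ from its future, and the total sum of $U$ has small variance. Lemma 3 shows that this forces the first term to be about $\frac d4\ln G$ on average.

Given $(U,T)$, privacy keeps $N$ close to an independent Gaussian sequence, yet the state tracks its running sum. Lemma 4 shows that this forces the second term to be about $\frac d2\ln G$. Hence $G\lesssim2^{4S/3}$. ∎

Our construction has $p$ levels. Each is an autoregressive process with time constant $\tau$, and each is updated $\tau^2$ times less often than the level below it. Only the fastest level needs high precision.

**Definition 2 (Lattice Autoregressive Cascade).** Fix integers $p\ge1$ and $\tau\ge2$, and put $r=\tau^2$, $G=r^p$ and $\lambda=1-1/\tau$. Let $\mathcal L\subset\mathbb R^d$ be the lattice of Lemma 5. Set $\rho_0=(pG)^{-1/2}$ and $\rho_j=1$ for $1\le j<p$. LAC stores one point $u^j\in\rho_j\mathcal L$ for each level $0\le j<p$, and runs Algorithm 1.

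> **Algorithm 1: Private gradient release with LAC**
>
> Initialize $u^0=\dots=u^{p-1}=0$. For $t=1,\dots,n$:
>
> 1. For every level $j$ such that $r^j$ divides $t$, draw $u\in\rho_j\mathcal L$ with probability proportional to $\exp(-\|u-\lambda u^j\|^2/2)$. If $\|u\|^2>16\tau d$, reset $u$ to $0$. Set $u^j\leftarrow u$.
> 2. Let $\Delta_t$ be the resulting change in $\sum_ju^j$.
> 3. Draw fresh $z_t,z_t'\sim\mathcal N(0,I_d)$ and publish
> $$\hat x_t=x_t+4\sigma\sqrt k\,\Big(G^{-1/2}z_t+\mathbb 1[G\text{ divides }t]\,z_t'+\sqrt p\,\Delta_t\Big).$$
>
> The estimate at step $t$ is $\hat x_1+\dots+\hat x_t$.

The hierarchy of time scales comes from tree mechanisms, and the decaying buffers resemble those of Dvijotham et al. (2024). The discretization uses lattice sampling and smoothing ideas from cryptography (Micciancio & Regev, 2007; Gentry et al., 2008; Peikert, 2010).

**Theorem 3 (LAC Memory and Error).** *Assume (2) and $G=\tau^{2p}\le b$. Then LAC is $(\varepsilon,\delta)$-DP, also for adaptively chosen gradients. For an absolute constant $C_1$, it uses at most $\frac34\log_2G+C_1p$ bits per parameter, and*
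$$\mathcal E(\mathrm{LAC})\le C\sigma\Big(\sqrt{kn/G}+p\sqrt{k\tau}\Big).$$

*Proof sketch.* With continuous Gaussian levels, LAC is a matrix mechanism of sensitivity at most $2\sqrt k$. The noise $z_t$ hides the lattice structure of level $0$, and each level hides that of the next. LAC is therefore close in total variation to its Gaussian version. The ranges of the levels cost $\frac p2\log_2\tau=\frac14\log_2G$ bits in total, and the finer lattice at level $0$ costs another $\frac12\log_2G$, up to $O(p)$. ∎

Optimizing $p$ and $\tau$ matches the exponent of Theorem 2.

**Corollary 1 (Optimal Exponent).** *Assume (2) and fix $0<\gamma<2/3$. For every $S\ge0$,*
$$\mathcal E^*(S)=O_\gamma\Big(\sigma\big(k+\sqrt k\log n+\sqrt{kn}\,2^{-(2/3-\gamma)S}\big)\Big).$$
*If also $\min(b,2^{4S/3})\le n^{1-\gamma}$, then $\mathcal E^*(S)=O_\gamma\big(\sigma(k+\sqrt{kn}\,2^{-2S/3})\big)$.*

In the second case, the upper and lower bounds differ by at most a factor $O_\gamma((S+1)^{3/2})$.

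**Corollary 2 (Memory Threshold).** *Assume (2). For fixed $0<\gamma<2/3$, error $O_\gamma(\sigma(k+\sqrt k\log n))$ is achievable with $(\frac34+\gamma)\log_2b$ bits per parameter. Conversely, every $(\varepsilon,\delta)$-DP mechanism with error at most $K\sigma(k+\sqrt k\log n)$, where $K\ge1$, has*
$$S\ge\tfrac34\log_2b-\tfrac32\log_2K-O(\log\log(4b)).$$

The bounds transfer to the other SGD workloads.

**Corollary 3 (Momentum and Weight Decay).** *Assume (2). For the workload $A_{\alpha,\beta}$, the optimal error with $S\ge0$ bits per parameter is $\Theta_\beta(\mathcal E^*(S))$ if $\alpha=1$, and $\Theta_{\alpha,\beta}(\sigma\sqrt k)$ if $\alpha<1$.*

The lattice of Lemma 5 is not explicit. A scaled copy of $\mathbb Z^d$ can be used instead, which makes the sampling coordinatewise. The overhead per level then grows from $C_1$ to $O(\log\log(nd/\delta))$ bits (see the remark after Lemma 6).

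## 4 Discussion

In regime (2), the multi-epoch error falls from the rate of independent noise to the rate of BISR as $2^{-(2/3\pm o(1))S}$. Data-independent additive noise attains this exponent, and no nonlinear encoding of noise or gradients improves it. To leading order, the memory needed for optimal error depends only on the epoch length.

The lower-order factors remain open, and we have not optimized constants or evaluated LAC experimentally. Our hard streams have Gaussian entries of standard deviation $O(\sigma\sqrt k)$. The lower bound therefore does not cover mechanisms that are accurate only on much smaller or coarsely quantized batch sums. It also does not cover low dimensions, amplification by sampling, or computational privacy. Determining the exponent under amplification is a natural next question.

## Standard Inequalities

Entropies are in nats, and all random variables take values in standard Borel spaces. We write $\operatorname{mmse}(V\mid T)=\mathbb E\|V-\mathbb E[V\mid T]\|^2$. Unsubscripted norms of arrays are Euclidean.

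- **(F1)** If $V\in\mathbb R^m$ and $\mathbb E\|V\|^2\le ms$, then $h(V)\le\frac m2\ln(2\pi es)$. Triangular linear maps with unit diagonal preserve $h$.
- **(F2)** If the $N_i$ are independent, then $\sum_iI(N_i;Y)\le I((N_i)_i;Y)\le\sum_iI(N_i;Y\mid N_{-i})$.
- **(F3)** If $N\sim\mathcal N(0,vI)$, then $\mathbb E\|\mathbb E[N\mid Y]\|^2\le2v\,I(N;Y)$. This holds because a law with mean $\mu$ has divergence at least $\|\mu\|^2/(2v)$ from $\mathcal N(0,vI)$.
- **(F4)** If $P$ has a smooth positive density $f$ with respect to $Q=\mathcal N(0,w^2I)$, then $\mathrm{KL}(P\|Q)\le\frac{w^2}2\mathbb E_P\|\nabla\ln f\|^2$ (Gross, 1975).
- **(F5)** KL divergence is jointly lower semicontinuous under weak convergence.
- **(F6)** For streams joined by $q$ neighboring steps, $(\varepsilon,\delta)$-DP gives the privacy inequality with parameters $(q\varepsilon,\delta e^{q\varepsilon}/\varepsilon)$.
- **(F7)** The nuclear norm satisfies $\|A_{1,0}\|_*\ge cn\log n$ (Kalinin & Lampert, 2024, Lemma 8).
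- **(F8)** There is $c_0>0$ such that every $\mathbb R^d$ contains a self-dual lattice with minimum distance at least $c_0\sqrt d$ (Conway–Thompson; Milnor & Husemoller, 1973, Chapter II, Theorem 9.5).

## A Proofs

### A.1 Consequences of Privacy

Put $\Lambda=\ln(1/\delta)$, $w^2=\sigma^2k$ and $v_*=\sigma^2/(C_0b)$. For a parameter $v\ge v_*$, the hard input is
$$X=U+N+Z, \tag{3}$$
where all entries of $U,N,Z$ are independent centered Gaussians with variances $w^2,v,v_*$, respectively. The component $Z$ serves to control the privacy failure event.

**Lemma 1 (Leakage of the Fine Component).** *On input (3), the transcript of any $(\varepsilon,\delta)$-DP mechanism satisfies $I(N;Y\mid U)\le160\,bdv/\sigma^2$.*

*Proof.* As in Steinke & Ullman (2016), we use group privacy to obtain the dependence on $\delta$. Let $q=\lfloor\Lambda/(2\varepsilon)\rfloor$ and $J=\lceil4vd/q^2\rceil$. By (2), we have $\Lambda\ge2$, $\sigma^2\Lambda/16\le q^2\le\sigma^2\Lambda/4$, and $vd\ge\sigma^2\Lambda$. Hence $J\le80vd/(\sigma^2\Lambda)$.

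Write $N$ as a sum of $bJ$ independent pieces. Each residue class of rows modulo $b$ supports $J$ pieces, whose entries on that class are independent $\mathcal N(0,v/J)$. Fix one piece $g$, and condition on $U$ and all other pieces. Let $P_g$ be the law of $Y$ given $g$, averaged over $Z$. The conditional information between $g$ and $Y$ is at most $\mathbb E\,\mathrm{KL}(P_g\|P_0)$. By (F2), it suffices to bound this expectation by $2\Lambda$.

Put $R=\|g\|^2/v_*$. Data processing from the Gaussian $g+Z$ gives
$$\mathrm{KL}(P_g\|P_0)\le R/2,\qquad \mathbb E_{P_g}[dP_g/dP_0]\le e^R.$$
Moreover, $\mathbb ER\le kq^2/(4v_*)\le C_0n\Lambda/16$ and $\mathbb ER^2\le3(\mathbb ER)^2$.

Suppose that every row of $g$ has norm at most $q$. By (F6), $P_g(E)\le e^{\Lambda/2}P_0(E)+\delta'$ for all $E$, where $\delta'=\sqrt\delta/\varepsilon\le1/(C_0n)$. Applying this to $E=\{dP_g/dP_0>2e^{\Lambda/2}\}$ gives $P_g(E)\le2\delta'$. Jensen's inequality on $E$ now yields
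$$\mathrm{KL}(P_g\|P_0)\le\frac\Lambda2+\ln2+P_g(E)\ln\frac{e^R}{P_g(E)}\le\frac\Lambda2+2+2\delta'R.$$

Some row has norm greater than $q$ with probability at most $k\Pr[\chi^2_d>4d]\le ke^{-0.8d}\le(C_0n)^{-2}$. By Cauchy–Schwarz, this event contributes at most $\Lambda/16$ to the expected divergence. The total is at most $\Lambda/2+2+\Lambda/8+\Lambda/16\le2\Lambda$. ∎

The next lemma uses a Gaussian form of the fingerprinting argument (Bun et al., 2014).

**Lemma 2 (Unlimited Memory).** *For any workload $A$, every $(\varepsilon,\delta)$-DP mechanism has error $\mathcal E\ge c\sigma\|A\|_*/\sqrt{nb}$. For prefix sums, $\mathcal E\ge c\sigma(k+\sqrt k\log n)$.*

*Proof.* Assume that $\mathcal E$ is finite, and take $v=v_*$. The Gaussian matrix $\psi=U/w^2-N/v$ is uncorrelated with $X$, so it is independent of $(X,Y)$. Let $\phi=\mathbb E[\psi\mid U,Y]$. By (F3) and Lemma 1,
$$\mathbb E\|\phi\|^2\le2nd/w^2+4I(N;Y\mid U)/v\le642\,bd/\sigma^2.$$
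Also, $\mathbb E[(AU-\widehat\Theta)\phi^\top]=\mathbb E[(AU-\widehat\Theta)\psi^\top]=dA$. Taking nuclear norms and using Cauchy–Schwarz,
$$d\|A\|_*\le\Big(\sqrt{nd}\,\mathcal E+\sqrt{2v_*d}\,\|A\|_F\Big)\frac{\sqrt{642\,bd}}{\sigma}.$$
Since $\|A\|_F\le\|A\|_*$, the second summand contributes at most half of the left side when $C_0$ is large. This proves the first claim. By (F7), it gives the term $\sqrt k\log n$ for prefix sums.

For the term $k$, place a vector $x\in\mathbb R^d$ in rows $1,b+1,\dots,(k-1)b+1$, with zeros elsewhere. Then $AX=ax^\top$, where $a_t=\lceil t/b\rceil$ and $\|a\|^2\ge nk^2/3$. The map $x\mapsto\widehat\Theta^\top a/\|a\|^2$ is a private mechanism for the case $n=b=k=1$, with error at most $\sqrt3\,\mathcal E/k$. Assumption (2) still holds in this case, so the first claim gives $\mathcal E\ge c\sigma k$. ∎

### A.2 The Cost of Cancellation

Suppose that a signal has large variance at the highest frequency and small variance at frequency zero. We show that any variable separating its two halves must carry much information about it. This is a bound on common information in the sense of Wyner (1975). The reduction to Gaussians adapts the doubling argument of Geng & Nair (2014). The resulting Gaussian inequality is related to the error bound for balanced stochastic truncation (Green, 1988).

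**Lemma 3 (Cost of Cancellation).** *Let $L$ be even, and let $W\in\mathbb R^{L\times d}$ have rows indexed cyclically. Suppose that the random triple $(W,T,M)$ satisfies the following.*

1. *$W=W^\circ+\Xi$, where $W^\circ$ is centered Gaussian and $\Xi$ is independent of $(W^\circ,T)$. The array $\Xi$ has the law of the cyclic differences $(g_j-g_{j-1})_j$ of independent $g_j\sim\mathcal N(0,w^2I_d)$.*
2. *The first $L/2$ rows and the last $L/2$ rows of $W$ are independent given $(T,M)$.*
3. *For some bimeasurable bijection $\vartheta$, the pair $((W_{j+1})_j,\vartheta T)$ has the same law as $(W,T)$.*
4. *$\operatorname{mmse}(\sum_jW_j\mid T)\le Ldf$.*

*Then $I(M;W\mid T)\ge\frac d2\ln(4w^2/f)$.*

*Proof.* Call $I(M;W\mid T)$ the cost of the triple. We may assume that it is finite.

**Step 1 (Doubling).** Take two independent copies, and put $W^\pm=(W^1\pm W^2)/\sqrt2$. Form the *plus* and *minus* triples
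$$\big(W^+,\ (T^1,T^2),\ (M^1,M^2)\big),\qquad\big(W^-,\ (T^1,T^2,W^+),\ (M^1,M^2)\big).$$
Both signals have the same Gaussian law as $W$, and both triples satisfy the four conditions:

- Condition 1 holds because $\Xi^+$ and $\Xi^-$ are independent of each other and of both copies of $(W^\circ,T)$.
- Condition 2 is clear for the plus triple. The minus triple additionally conditions on one function of the first halves and one function of the second halves, which preserves their independence.
- Condition 3 holds by applying $\vartheta$ to both $T^i$ and shifting $W^+$.
- Condition 4 holds by independence of the copies, and because conditioning cannot increase the mmse.

By the chain rule, the two new costs sum to twice the original cost.

Let $c_*$ be the infimum of the costs of all triples obtained from the given one by finitely many such operations. If one of them has cost at most $c_*+\xi$, then its plus triple has cost at most $c_*+2\xi$. For each integer $m$, choose a triple of cost at most $c_*+4^{-m}$, and apply the plus operation $m$ times. The result has cost at most $c_*+2^{-m}$.

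**Step 2 (Gaussian limit).** For the triple chosen for $m$, put
$$F=\mathbb E[W\mid T,M]-\mathbb E[W\mid T],\qquad R=W-\mathbb E[W\mid T,M].$$
Given $T$, draw $F'$ from the conditional law of $F$, independently of $(W,M)$. The arrays $F,F',R$ are centered and mutually uncorrelated. Their fourth moments are bounded uniformly in $m$, because the law of $W$ is fixed.

Let a bar denote $2^{-m/2}$ times the sum of $2^m$ independent copies. Applying data processing twice gives
$$c_*+2^{-m}\ge I\big(\bar F;\bar F+\bar R\mid(T^i)_i\big)\ge\mathrm{KL}\big(\operatorname{law}(\bar F,\bar F+\bar R)\,\big\|\,\operatorname{law}(\bar F',\bar F+\bar R)\big).$$
Pass to a subsequence along which the covariances converge. Lyapunov's central limit theorem and (F5) give
$$c_*\ge I(F_\infty;V),\qquad V=F_\infty+R_\infty,$$
where $F_\infty$ and $R_\infty$ are independent centered Gaussians.

The covariance of $V$ is a limit of covariances of $W-\mathbb E[W\mid T]$. By conditions 1, 3 and 4, it dominates $\operatorname{Cov}(\Xi)$, it is invariant under cyclic shifts, and $\mathbb E\|\sum_jV_j\|^2\le Ldf$. By condition 2, the two halves of $R_\infty$ are uncorrelated.

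**Step 3 (Reflection).** For $j\le L/2$, define
$$V^{\rm ev}_j=\frac{V_j+V_{L+1-j}}{\sqrt2},\qquad V^{\rm od}_j=\frac{V_j-V_{L+1-j}}{\sqrt2},$$
and use the same notation for $R_\infty$. Since the halves of $R_\infty$ are uncorrelated, $R_\infty^{\rm ev}$ and $R_\infty^{\rm od}$ have the same law.

The kernel of $\operatorname{Cov}(\Xi)$ consists of the arrays that are constant in time, so $V^{\rm od}$ is nondegenerate. Then $R_\infty^{\rm od}$ is also nondegenerate, since otherwise $I(F_\infty;V^{\rm od})$ would be infinite. Therefore
$$c_*\ge I(F_\infty;V^{\rm od})=h(V^{\rm od})-h(R_\infty^{\rm ev})\ge h(V^{\rm od})-h(V^{\rm ev}). \tag{4}$$

Put $\theta_\ell=2\pi\ell/L$. After normalization, the vectors $\cos(\theta_\ell(j-\frac12))$ for $0\le\ell<L/2$ form an orthonormal basis of the reflection-even vectors. The vectors $\sin(\theta_\ell(j-\frac12))$ for $0<\ell\le L/2$ do the same for the odd ones.

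By shift invariance, coefficients of $V$ at different frequencies are independent. For $0<\ell<L/2$, the sine and cosine coefficients have the same $d\times d$ covariance. Indeed, the complex coefficient $\hat V_\ell$ satisfies $\mathbb E[\hat V_\ell\hat V_\ell^\top]=e^{2i\theta_\ell}\,\mathbb E[\hat V_\ell\hat V_\ell^\top]$, so this matrix vanishes.

All intermediate frequencies thus cancel in (4), leaving
$$c_*\ge h\Big(L^{-1/2}\sum_j(-1)^jV_j\Big)-h\Big(L^{-1/2}\sum_jV_j\Big).$$
The first Gaussian vector has covariance at least $4w^2I_d$. The second has entropy at most $\frac d2\ln(2\pi ef)$ by (F1). Since the original cost is at least $c_*$, the lemma follows. ∎

### A.3 The Cost of Precision

Tracking a random walk in a stream requires logarithmic memory (Braverman et al., 2020). We need a sharp constant, in the presence of side information that may depend on the entire walk.

**Lemma 4 (Cost of Precision).** *Let $L\ge2$ be a power of two, $1/L\le\kappa\le1$ and $0<\eta\le1$. Let $N_1,\dots,N_L$ be independent $\mathcal N(0,vI_d)$, with partial sums $Q_t$. Suppose that:*

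1. *$I(N;T)\le\kappa Ld$;*
2. *$D_0=0,D_1,\dots,D_L$ have pairwise orthogonal increments in $L^2$, and $\mathbb E\|D_L\|^2\le\eta^3Ldv$;*
3. *$m_t=Q_t-D_t$ is a function of $(s_t,T)$, where $s_t$ is discrete.*

*Then*
$$\frac2L\sum_{t=1}^{L/2}H(s_t,s_{t+L/2}\mid T)\ge d\big((1-13\eta)\ln(1/\kappa)-4\big).$$

*Proof.* For an independent $g\sim\mathcal N(0,I_{2d})$, define
$$\Phi(u)=\frac2L\sum_{t=1}^{L/2}h\big((m_t,m_{t+L/2})+\sqrt u\,g\ \big|\ T\big).$$
The quantity $\Phi(u)-d\ln(2\pi eu)$ is the average conditional information between a pair and its noisy version. It is therefore nonnegative, and it is at most the average entropy $\bar H$ in the statement. We claim that for every power of two $\ell\le L/2$ and $u=\eta\ell v$,
$$\Phi(2u)-\Phi(u)\le d(9\eta+3\kappa\ell). \tag{5}$$

Granting (5), put $J=\lfloor\log_2(1/\kappa)\rfloor$ and $u_j=\eta2^jv$. Telescoping gives
$$\bar H\ge d\ln\frac{u_J}{u_0}-\sum_{j<J}\big(\Phi(u_{j+1})-\Phi(u_j)\big)\ge d(J\ln2-9\eta J-3),$$
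which implies the lemma.

To prove (5), fix an offset $a\in\{1,\dots,\ell\}$. Restrict $Q,D,m$ to the $q=L/\ell$ times $a,a+\ell,\dots$. For independent standard Gaussian arrays $g,g'$, put
$$O=m+\sqrt u\,g,\qquad O'=O+\sqrt u\,g'.$$
Then $h(O'\mid T)-h(O\mid T)=I(g';O'\mid T)$. The sampled times split into pairs $\{t,t+L/2\}$. Applying the first inequality of (F2) to these pairs and summing over offsets,
$$\frac L2\big(\Phi(2u)-\Phi(u)\big)\le\sum_{a=1}^{\ell}\big(h(O'\mid T)-h(O\mid T)\big). \tag{6}$$

**Step 1 (Upper bound on $h(O'\mid T)$).** The successive differences of $O'$, starting from zero, have total second moment at most
$$Ldv(1+\eta^{3/2})^2+4uqd\le qd\,\ell v\,(1+7\eta).$$
By (F1), $h(O'\mid T)\le\frac{qd}2\ln(2\pi e\ell v)+\frac72\eta qd$.

**Step 2 (Lower bound on $h(O\mid T)$).** Write $O=Q-E$ with $E=D-\sqrt u\,g$. Then
$$h(O\mid T)\ge h(Q\mid T,E)=h(Q)-I(Q;T)-I(Q;E\mid T).$$
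Here $h(Q)=\frac{qd}2\ln(2\pi e\ell v)-\frac d2\ln(\ell/a)$ and $I(Q;T)\le\kappa\ell qd$. Furthermore,
$$I(Q;E\mid T)\le I(Q,T,D;E)=h(E)-\frac{qd}2\ln(2\pi eu).$$

To bound $h(E)$, number the samples $1,\dots,q$, set $E_0=0$, and apply the unit triangular filter
$$(\mathsf FE)_i=\sum_{j\le i}(1-\eta)^{i-j}(E_j-E_{j-1}).$$
We have $(\mathsf Fg)_i=g_i-\eta\sum_{j<i}(1-\eta)^{i-1-j}g_j$, so each entry of $\mathsf Fg$ has variance at most $1+\eta$. Orthogonality of the increments of $D$ gives
$$\mathbb E\|\mathsf FD\|^2\le\eta^{-1}\,\mathbb E\|D_L\|^2\le\eta\,uqd.$$
Thus $\mathbb E\|\mathsf FE\|^2\le uqd(1+2\eta)$, and (F1) yields $I(Q;E\mid T)\le\eta qd$.

**Step 3 (Combination).** Each summand in (6) is at most $qd(\frac92\eta+\kappa\ell)+\frac d2\ln(\ell/a)$. Since $\sum_{a\le\ell}\ln(\ell/a)\le\ell$ and $1/L\le\kappa$, inequality (5) follows. ∎

### A.4 Proof of Theorem 2

By Lemma 2, it remains to prove the bound by the third term. Take a mechanism with finite error $\mathcal E$, and put
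$$\bar{\mathcal E}=\max(\mathcal E,w),\qquad\eta=\frac1{26(S+1)},\qquad v=\frac{18\bar{\mathcal E}^2}{\eta^3n},\qquad\kappa=\frac{644\,v}{w^2}.$$
Lemma 2 gives $\bar{\mathcal E}\le C\mathcal E$. Since $\bar{\mathcal E}^2$ is a constant multiple of $\eta^3\kappa\sigma^2kn$, it suffices to show that
$$\kappa\ge c\,2^{-4S/3}. \tag{7}$$
We may assume $\kappa<1$. As $v\ge18w^2/(\eta^3n)$, this forces $n>16$. Note also that $v_*\le\bar{\mathcal E}^2/n\le v$.

**Step 1 (Setup).** Run the mechanism on input (3). Let $L$ be the power of two with $n/4<L\le n/2$, and put $T=(Y_{\le L},s_L)$. From now on, $U$ and $N$ denote their first $L$ rows. By Lemma 1 and the bound $S\le nv/w^2$,
$$I(N;U,T)=I(N;T\mid U)\le160\,ndv/w^2+Sd\le\kappa Ld. \tag{8}$$
We also have $\kappa L\ge1$.

At some time $t\ge L$, the expected squared error of the prefix sum is at most $2d\bar{\mathcal E}^2$. The estimate at that time is a function of $T$ and of later inputs and coins. These later variables are independent of the first $L$ steps. Subtracting the later inputs from the estimate therefore gives
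$$\operatorname{mmse}\Big(\sum_{t\le L}x_t\ \Big|\ T\Big)\le2d\bar{\mathcal E}^2.$$
With $Q_t=\sum_{j\le t}N_j$, it follows that
$$\operatorname{mmse}(Q_L\mid U,T)\le4d\bar{\mathcal E}^2+2Ldv_*\le\eta^3Ldv, \tag{9}$$
$$\operatorname{mmse}\Big(\sum_{t\le L}U_t\ \Big|\ T\Big)\le4d\bar{\mathcal E}^2+2Ld(v+v_*)\le3Ldv. \tag{10}$$

For $1\le t\le L/2$, write $\mathbf s_t=(s_t,s_{t+L/2})$, and let $\operatorname{avg}_t$ denote the average over these times. The memory bound gives
$$2Sd\ln2\ge\operatorname{avg}_tI(\mathbf s_t;U\mid T)+\operatorname{avg}_tH(\mathbf s_t\mid U,T). \tag{11}$$

**Step 2 (Precision).** Let $m_t=\mathbb E[Q_t\mid U,Y_{\le t},s_t]$ and $D_t=Q_t-m_t$. Every increment of $D$ after time $t$ is a function of $(U,Y_{\le t},s_t)$, the later rows of $N$ and $Z$, and the later coins. Given all these variables, $D_t$ has mean zero. Hence $D$ has pairwise orthogonal increments.

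By (8) and (9), Lemma 4 applies with side information $(U,T)$. It gives
$$\operatorname{avg}_tH(\mathbf s_t\mid U,T)\ge d\big((1-13\eta)\ln(1/\kappa)-4\big). \tag{12}$$

**Step 3 (Cancellation).** Given $(Y_{\le t},s_t)$, the variables of steps after $t$ are independent of those of steps up to $t$. This remains true after further conditioning on functions of either group. Apply this at times $t$ and $t+L/2$. It shows that, given $(T,\mathbf s_t)$, the three segments of $U$ separated by these times are mutually independent.

Now read time indices cyclically, with representatives in $\{1,\dots,L\}$. Draw a uniform shift $\omega$ and vectors $g_1,\dots,g_L\sim\mathcal N(0,w^2I_d)$, all independent of each other and of the run. Define
$$W_j=U_{\omega+j}+g_j-g_{j-1},\qquad\mathbf g=(g_L,g_{L/2}),\qquad M=(s_\omega,s_{\omega+L/2},\mathbf g).$$
The triple $(W,(T,\omega),M)$ satisfies the conditions of Lemma 3:

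- Condition 1 holds by construction.
- Condition 2 follows from the independence of the segments, because the only $g_j$ shared by the two halves are those in $\mathbf g$.
- Condition 3 holds with $\vartheta(T,\omega)=(T,\omega+1)$.
- Condition 4 holds with $f=3v$, by (10).

Since $4w^2/(3v)\ge1/\kappa$, the chain rule and data processing give
$$\frac d2\ln\frac1\kappa\le I(M;W\mid T,\omega)\le I(\mathbf g;W,T\mid\omega)+\operatorname{avg}_tI(\mathbf s_t;U\mid T). \tag{13}$$

**Step 4 (Removing the auxiliary noise).** We show that $I(\mathbf g;W,T\mid\omega)=O(d)$. Fix $\omega$, let $g^\circ$ collect the $g_j$ outside $\mathbf g$, and put
$$\mathcal I=\{\omega,\ \omega+1,\ \omega+L/2,\ \omega+L/2+1\}.$$
The pair $(W,g^\circ)$ determines the rows $U_{\mathcal I^c}$. It also provides two observations of each vector in $\mathbf g$, with independent noise of variance $w^2$. Hence
$$I(\mathbf g;W,T)\le I(\mathbf g;W\mid g^\circ)+I(\mathbf g;T\mid W,g^\circ)\le d\ln3+I(U_{\mathcal I};T\mid U_{\mathcal I^c}).$$

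The variable $T$ depends on $(U,N)$ only through $U+N$. Given $T$, the array $U$ is thus a multiple of $U+N$ plus independent Gaussian noise. Its posterior therefore has a smooth positive density relative to its prior. Differentiating the Gaussian kernel shows that the logarithm of this density has gradient $\mathbb E[N\mid U,T]/v$. Applying (F4) conditionally on $(U_{\mathcal I^c},T)$ gives
$$I(U_{\mathcal I};T\mid U_{\mathcal I^c})\le\frac{w^2}{2v^2}\sum_{j\in\mathcal I}\mathbb E\big\|\mathbb E[N_j\mid U,T]\big\|^2.$$
Each $j$ belongs to $\mathcal I$ with probability $4/L$. By (F3) and (8), the average of the right side over $\omega$ is at most $4\kappa w^2d/v=O(d)$. Thus (13) yields
$$\operatorname{avg}_tI(\mathbf s_t;U\mid T)\ge\frac d2\ln\frac1\kappa-Cd. \tag{14}$$

**Step 5 (Combination).** Substituting (12) and (14) into (11),
$$\Big(\frac32-13\eta\Big)\ln\frac1\kappa\le2S\ln2+C.$$
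As $13\eta\le\frac12$, we first get $\ln(1/\kappa)=O(S+1)$, so $13\eta\ln(1/\kappa)=O(1)$. The same inequality then gives $\ln(1/\kappa)\le\frac43S\ln2+C$, which is (7). ∎

### A.5 Lattice Noise

**Lemma 5 (A Smooth Lattice with Few Points).** *There is a lattice $\mathcal L\subset\mathbb R^d$ with at most $(CR)^d$ points of norm at most $R\sqrt d$ for every $R\ge1$, whose dual satisfies*
$$\sum_{y\in\mathcal L^*\setminus\{0\}}e^{-\|y\|^2}\le e^{-d}.$$

*Proof.* Scale the lattice in (F8) by $c_0/2$. Its minimum distance is then at least $c_0^2\sqrt d/2$, and a volume comparison gives the first claim.

The dual has minimum distance at least $2\sqrt d$. It therefore has at most $(2j+3)^d$ points of norm at most $2(j+1)\sqrt d$. The sum is at most $\sum_{j\ge1}((2j+3)e^{-4j^2})^d\le e^{-d}$. ∎

**Lemma 6 (Hiding the Lattice).** *Let $0<\rho\le1$ and $q\le n$. Let $u=(u_1,\dots,u_q)$ be the successive values of a level of Algorithm 1 on $\rho\mathcal L$. Let $\tilde u$ be the Gaussian process with $\tilde u_0=0$ and $\tilde u_i=\lambda\tilde u_{i-1}+\mathcal N(0,I_d)$. If $y$ has independent $\mathcal N(0,\rho^2/5)$ entries and is independent of both, then*
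$$\mathrm{TV}(u+y,\ \tilde u+y)=O(ne^{-d}).$$

*Proof.* Let $\nu$ be the covolume of $\rho\mathcal L$. Consider any Gaussian density $\varphi$ on $\mathbb R^{qd}$ with covariance at least $\rho^2I/(2\pi^2)$ and any mean. Poisson summation and Lemma 5 give
$$\Big|\nu^q\sum_{u\in(\rho\mathcal L)^q}\varphi(u)-1\Big|\le(1+e^{-d})^q-1. \tag{15}$$
Write $\approx$ for equality up to a factor $1\pm O(ne^{-d})$.

First omit the resets. Let $\varphi$ now be the density of $\tilde u$. Its precision matrix in time is $K^\top K\preceq4I$, where $K$ has diagonal $1$ and subdiagonal $-\lambda$. Applying (15) with $q=1$ to each normalizing constant shows that the lattice path has probability mass $\approx\nu^q\varphi(u)$.

Let $\tilde f$ be the density of $\tilde u+y$. The posterior $\varphi(\cdot\mid o)$ of $\tilde u$ given $\tilde u+y=o$ is Gaussian, with precision at most $(4+5/\rho^2)I\preceq(9/\rho^2)I$. By (15), the density of $u+y$ at any point $o$ is
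$$\approx\tilde f(o)\,\nu^q\sum_u\varphi(u\mid o)\approx\tilde f(o).$$

It remains to bound the probability of a reset. Each coordinate of $\tilde u_i$ has variance at most $1/(1-\lambda^2)\le\tau$. So $\varphi(u)e^{\|u_i\|^2/(4\tau)}$ is a multiple, at most $2^{d/2}$, of a Gaussian density with precision at most $4I$. By (15) and Markov's inequality, the path without resets satisfies
$$\Pr[\|u_i\|^2>16\tau d]=O(2^{d/2}e^{-4d}).$$
A union bound over $i$ completes the proof. ∎

*Remark.* Take instead $\mathcal L=\mathbb Z^d/a$ with $a^2=\ln(Cdn^2/\delta)$. The dual sum is then at most $(1+3e^{-a^2})^d-1$, which is a small multiple of $\delta/n^2$. This suffices for the proof below. The point count becomes $(CaR)^d$, which adds $\log_2a$ bits per level.

### A.6 Proof of Theorem 3

Let $u_i^j$ be the value of level $j$ after $i$ updates. The error of the estimate at step $t$ is
$$4\sigma\sqrt k\,\Big(G^{-1/2}\sum_{i\le t}z_i+\sum_{i\le t/G}z'_{iG}+\sqrt p\sum_{j<p}u^j_{\lfloor t/r^j\rfloor}\Big). \tag{16}$$

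**Step 1 (Memory and error).** By Lemma 5, level $j$ takes at most $(C\sqrt\tau/\rho_j)^d$ values. The number of bits per parameter is at most
$$\frac p2\log_2\tau+\frac12\log_2(pG)+Cp\le\frac34\log_2G+C_1p.$$
The levels are independent and symmetric about zero, and each has squared norm at most $16\tau d$. Hence the mean squared error per coordinate is at most $16\sigma^2k\,(2n/G+16p^2\tau)$.

**Step 2 (Privacy of the Gaussian version).** Replace each level by the Gaussian process of Lemma 6. The bracket in (16) becomes $B\zeta$ for a matrix $B$, where $\zeta$ collects all the standard Gaussian innovations. We construct $C$ with $BC=A$ one column at a time.

For a time $t_0$, let $t_j$ be the first multiple of $r^j$ that is at least $t_0$. Then $t_0\le\dots\le t_p<t_0+G$, and column $t_0$ of $A$ is
$$\mathbb 1[t\ge t_0]=\sum_{j<p}\mathbb 1[t_j\le t<t_{j+1}]+\mathbb 1[t\ge t_p].$$
The last term is produced by coefficient $1$ on $z'_{t_p}$. If the $j$-th term is nonzero, it is produced by the coefficients
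$$p^{-1/2}\,\big(1,\ 1/\tau,\ \dots,\ 1/\tau,\ -\lambda\big)$$
on the innovations of level $j$ at times $t_j,t_j+r^j,\dots,t_{j+1}$. Coefficients beyond time $n$ are omitted. There are fewer than $r=\tau^2$ middle entries, so this vector has squared norm at most $3/p$.

Column $t_0$ of $C$ thus has squared norm at most $4$. It involves only innovations drawn during $[t_0,t_0+G)$. Since $G\le b$, columns at least $b$ apart have disjoint supports. Hence $\|C(X-X')\|_F\le2\sqrt k$ for all $X\sim X'$.

If square factors are desired, take $\tilde B$ with $\tilde B\tilde B^\top=BB^\top$ and replace $C$ by $\tilde B^{-1}BC$. This does not increase the sensitivity, because $\tilde B^{-1}B$ has orthonormal rows. By Theorem 1, the Gaussian version is adaptively $(\varepsilon,\delta/2)$-DP.

**Step 3 (Comparison with LAC).** We replace the lattice levels by Gaussian ones in the order $0,1,\dots,p-1$.

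The first sum in (16) has time covariance $AA^\top/G\succeq I/(4G)\succeq p\rho_0^2I/5$. It can therefore be written as $\sqrt p\,y$ plus an independent Gaussian, with $y$ as in Lemma 6 for $\rho=\rho_0$. Replacing level $0$ changes the law of (16) by $O(ne^{-d})$ in total variation.

Now let $j\ge1$, and suppose that level $j-1$ is already Gaussian. Its time covariance is $(K^\top K)^{-1}$. Let $P$ be the repetition matrix defined by $(Pa)_i=a_{\lfloor i/r\rfloor}$, with $a_0=0$. For every vector $a$,
$$\|KPa\|^2\le\sum_{l\ge1}\Big((a_l-\lambda a_{l-1})^2+\frac{r-1}{\tau^2}a_l^2\Big)\le5\|a\|^2.$$
Therefore $(K^\top K)^{-1}\succeq PP^\top/5$. Level $j-1$ can thus be written as $Py$ plus an independent Gaussian, where $y$ has independent $\mathcal N(0,1/5)$ entries. In (16), this $y$ is added to the path of level $j$. Lemma 6 with $\rho=1$ lets us replace level $j$ at cost $O(ne^{-d})$.

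By (2), the total variation distance between the two noise sequences is $O(pne^{-d})\le\delta/8$. Both sequences are independent of the data, so the same bound holds for the transcripts against any adaptive choice of gradients. LAC is therefore private with parameters $\varepsilon$ and $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$. ∎

### A.7 Proofs of the Corollaries

Independent noise uses no secret memory. By Theorem 1 with $C=I$, it achieves prefix-sum error at most $2\sigma\sqrt{kn}$. We use it whenever the choices below give $p=0$ or $\tau<2$. In those cases $G_*=O_\gamma(1)$, so the stated bounds still hold.

*Proof of Corollary 1.* Fix an integer $\tau\ge2$ with $C_1/(2\log_2\tau)\le\gamma$. LAC then uses at most $(\frac34+\gamma)\log_2G$ bits per parameter. Put $G_*=\min(b,2^{S/(3/4+\gamma)})$, and take the largest $p$ with $\tau^{2p}\le G_*$. Then $G\ge G_*/\tau^2$ and $p\le\log_2n$. Theorem 3 gives
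$$\mathcal E^*(S)=O_\gamma\Big(\sigma\big(\sqrt{kn/G_*}+\sqrt k\log n\big)\Big). \tag{17}$$
The first claim follows from $\sqrt{kn/b}=k$ and $1/(\frac32+2\gamma)\ge\frac23-\gamma$.

For the second claim, take
$$p=\lceil1/(2\gamma)\rceil,\qquad G_*=\min\big(b,\,2^{4(S-C_1p)/3}\big),\qquad\tau=\big\lfloor G_*^{1/(2p)}\big\rfloor.$$
Then $G\ge G_*/4^p$. Since $G_*\le n^{1-\gamma}$, we have $\tau\le n^\gamma\le n/G_*$. Theorem 3 gives error $O_\gamma(\sigma\sqrt{kn/G_*})$, as required. ∎

*Proof of Corollary 2.* For $S=(\frac34+\gamma)\log_2b$, we have $G_*=b$ in (17), which proves the upper bound.

For the converse, we may assume $S\le\log_2b$. We have $\sqrt{kn}=k\sqrt b$ and $k+\sqrt k\log n\le Ck\log(2b)$. Theorem 2 therefore gives
$$2^{2S/3}\ge\frac{c\sqrt b}{K\log^{5/2}(2b)}.$$
Taking logarithms completes the proof. ∎

*Proof of Corollary 3.* We have $A_{1,\beta}=\Gamma A_{1,0}$, where $\Gamma$ is lower triangular Toeplitz with coefficients $\beta^j$. The operator norms of $\Gamma$ and $\Gamma^{-1}$ are at most $1/(1-\beta)$ and $1+\beta$. Multiplying the estimates by either matrix is causal post-processing and uses no secret memory. This proves the case $\alpha=1$.

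For $\alpha<1$, the rows of $A_{\alpha,\beta}$ have norm $O_{\alpha,\beta}(1)$, so independent noise achieves error $O_{\alpha,\beta}(\sigma\sqrt k)$. Lemma 2 and $\|A_{\alpha,\beta}\|_*\ge\operatorname{tr}A_{\alpha,\beta}=n$ give the matching lower bound. ∎
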